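\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\trans}{{\sf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Multi Task Learning from Compressed Data:\\ the Exact Price in Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The article determines the smallest classification error that multi-task learning (MTL) can reach on a large dimensional Gaussian mixture when the training samples are compressed, separately or in batches of any fixed size, under a budget of bits. Encoders and learner are \emph{arbitrary}, and labels may be missing or wrong. The analysis shows that (i) every encoder, after a slight enrichment of its output, acts on the learning problem as a linear Gaussian channel, and that (ii) the optimal error is therefore given by a variational formula over such channels.

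With clean labels, the formula is that of PCA-based MTL with reduced sample sizes. Without labels, it has a sharp phase transition: telling $\mathcal N(\mu,I_p)$ from $\mathcal N(-\mu,I_p)$ better than chance takes $1.771\ldots p^2/\|\mu\|^4$ bits, \emph{whatever the batch size}.
\end{abstract}

\section{Introduction}

\paragraph{From accuracy to cost.}
Tiomoko, Couillet and Pascal \cite{TCP} showed that supervised PCA with well chosen labels (MTL-SPCA) solves Gaussian multi-task classification at very low cost. It only needs the sum of the samples of each class, and it reaches the Bayes error \cite{NC}. Their work belongs to a program on resource-efficient learning, and closes by asking what becomes of it when labels are scarce or incorrect.

\paragraph{The missing benchmark.}
Without reliable labels, class sums are no longer sufficient and the samples themselves must be kept. One may quantize them, puncture them, sketch them, or pass them through a learned code. Large dimensional statistics evaluates such schemes one at a time. It has not said how far any of them is from the \emph{best possible use of the same number of bits}.

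\paragraph{The obstacle.}
An encoder may be any function of a whole $p$-dimensional sample, so its output has no independent entries for random matrix tools to work on. Besides, each message is useful only insofar as the other messages help to guess its class. This feedback creates the phase transitions of the problem, and a tight lower bound has to capture it.

\paragraph{Article contributions.}
\begin{itemize}
\item We prove that any channel applied to a Gaussian vector, once joined with a weak noisy copy of its input, has an asymptotically Gaussian likelihood along all spread directions. The equivalent Gaussian channel costs essentially no more bits (Theorem~\ref{th:lan}).
\item We deduce the exact optimal error of MTL under a bit budget, for any fixed numbers of tasks and classes and any law of the classes given the labels. It is attained by linear filtering followed by vector quantization (Theorem~\ref{th:main}).
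\item We solve the formula for clean labels (Corollary~\ref{cor:sup}) and locate its phase transition for unlabelled tasks (Corollary~\ref{cor:unsup}). Larger batches make the first problem arbitrarily cheap, and do not move the threshold of the second.
\item We show that, although the model is isotropic, giving all features the same precision can be strictly suboptimal (Corollary~\ref{cor:pilot}).
\end{itemize}

\noindent{\bf Supplementary material.} All proofs are given after the conclusion.

\noindent{\bf Notation.} Logarithms are natural, so that budgets are in nats unless bits are mentioned. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ the inner product of the Frobenius norm $\|\cdot\|_F$. The letters $g,G$ stand for independent standard Gaussian vectors or matrices, and $\mathcal Q$ is the Gaussian tail function.

\section{Related works}

For uncompressed data, the Bayes error of the semi-supervised Gaussian mixture is due to \cite{LM}. Its multi-task version was derived by a cavity argument in \cite{NC}. Formulas for the mutual information of low-rank models, including models with finitely many linear views, are proved in \cite{Mio,Ree}. The potential used below is of this known type. Here it has to be established for arbitrary nonlinear channels, and for linear views whose size and number grow with $p$. Our proof of that step draws on interpolation \cite{BM} and on the Hamilton--Jacobi approach \cite{Mou}.

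Particular compression schemes for clustering are analysed in \cite{CCL,LCM}, and a particular federated classifier in \cite{STJ}. Channels acting \emph{entry by entry} on a low-rank matrix are known to be equivalent to Gaussian ones \cite{LKZ,KXZ}, and so are random spherical codes \cite{KR}. These are the closest precedents of Theorem~\ref{th:lan}, which assumes no structure on the channel.

Lower bounds valid for all encoders come from information theory. Exact answers are known for the Gaussian CEO problem \cite{Ooh}, to which our case of clean labels is closely related, and for the estimation of a correlation \cite{HLPS}. For distributed estimation and for planted models, the bounds of \cite{Sha,BHO,DH,GHPS} give orders of magnitude. They allow interaction or several passes, which we do not. To our knowledge, neither the exact error nor the exact clustering threshold under a bit budget was known for a mixture in the proportional regime, even with one task.

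\section{Compressing one Gaussian vector: preliminaries}

Let $T$ be the output of an arbitrary channel with input $x\in\RR^N$, and write $\PP_v$ for the law when $x\sim\mathcal N(v,I_N)$. In a learning problem, the shifts $v$ that matter are the class means and their posterior estimates. The estimates have a complicated law, but they inherit one property from the means. We call a random vector $v\in\RR^N$ \emph{spread} if, for a constant $C$ independent of $N$,
\[
\EE\, e^{\theta^\trans v}\le e^{C\|\theta\|^2/N}\quad\text{for all }\theta\in\RR^N .
\]
A vector $v\sim\mathcal N(0,I_N/N)$ is spread. By Jensen's inequality, so is any conditional expectation of a spread vector.

\begin{theorem}[Gaussian behavior of arbitrary channels]\label{th:lan}
Fix $\varepsilon\in(0,1)$. For every channel one can find $\gamma\in[\varepsilon,2\varepsilon]$, a function $\omega$ of the enriched message $T^+=(T,\gamma x+\sqrt\gamma g)$ with at most $\log\log N$ values, and matrices $0\preceq K_\omega\preceq I_N$ with the following properties. Let $c=\EE_0[x|T^+]$ and let $L(v)$ be the likelihood ratio of $T^+$ under $\PP_v$ with respect to $\PP_0$. As $N\to\infty$, for every spread $v$ independent of $T^+\sim\PP_0$,
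\begin{equation}\label{eq:lan}
\log L(v)-c^\trans v+\tfrac12v^\trans K_\omega v\to0\quad\text{in probability.}
\end{equation}
Moreover, with the mutual information computed under $\PP_0$,
\begin{equation}\label{eq:rate}
\tfrac12\EE_0\log\det(I_N-K_\omega)^{-1}\le I(x;T)+\varepsilon N+o(N).
\end{equation}
Both statements are uniform over channels, and over spread vectors with a given constant.
\end{theorem}

For comparison, consider the linear Gaussian channel
\begin{equation}\label{eq:gauss}
x\mapsto K^{\frac12}x+(I_N-K)^{\frac12}g .
\end{equation}
Its log-likelihood ratio is exactly $c^\trans v-\frac12v^\trans Kv$, and it carries $\frac12\log\det(I_N-K)^{-1}$ nats. The theorem thus says that any enriched channel behaves as a random choice among channels \eqref{eq:gauss}. It is a form of Le Cam's local asymptotic normality in which the dimension plays the role of the sample size. Some enrichment is necessary: if $T$ reveals $x$ only up to a global sign, then $L(v)=\cosh(x^\trans v)e^{-\|v\|^2/2}$.

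\section{From one message to multi-task learning}

\subsection{Multi-class setting}

There are $k$ tasks with $m$ classes each. As in \cite{TCP,NC}, task relatedness is described by the limiting Gram matrix of the class means.

\begin{assumption}[Distribution of the data]\label{ass:data}
A sample of class $j$ in Task~$t$ has law $\mathcal N(\mu_{tj},I_p)$, with $\mu_{tj}=Ua_{tj}$. The vectors $a_{tj}$ are fixed and span $\RR^d$. The unknown matrix $U\in\RR^{p\times d}$ has independent $\mathcal N(0,1/p)$ entries, so that $\mu_{tj}^\trans\mu_{t'j'}\to a_{tj}^\trans a_{t'j'}$.
\end{assumption}

The samples come in $\bar n$ batches of a fixed size $b\ge1$. For any matrix $V$ we write $\bV=I_b\otimes V$. Batch $i$ is then the vector
\[
x_i=\bU a_i+z_i\in\RR^{pb},\qquad z_i\sim\mathcal N(0,I_{pb}),
\]
where $a_i\in\RR^{db}$ stacks the vectors $a_{tj}$ of its $b$ samples.

\begin{assumption}[Labels and growth rate]\label{ass:growth}
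Each batch has a known \emph{type} $u(i)$ in a fixed finite set. The $a_i$ have laws $\pi_{u(i)}$ and are independent of each other, of $U$ and of the noises. As $p\to\infty$, there are $\alpha_up+o(p)$ batches of type $u$, with $\alpha_u>0$.
\end{assumption}

The type records the task and the observed labels, and $\pi_u$ is the law of the true classes given these. This covers clean, missing and wrong labels, as well as unbalanced classes.

A \emph{scheme with budget} $\beta=(\beta_u)$ maps each $x_i$ to a message $T_i$ in a finite set $\mathcal T_i$, subject to
\[
\sum_{i:\,u(i)=u}\log|\mathcal T_i|\le\beta_up^2\quad\text{for every }u .
\]
The encoders are arbitrary and may differ between batches. They may share randomness with each other and with the learner. The learner receives all messages, as well as a \emph{seed} $\sqrt{\delta p}\,U+G$. It then classifies a new uncompressed sample of the target task, whose class has a fixed prior law. The seed is worth a number of clean samples of order $\delta p$. It serves to name the classes when there are no labels, and we let $\delta\downarrow0$.

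Let $\epsilon_p(\beta,\delta)$ be the infimum of the error rate over all schemes with budget $(\beta_u+\delta)_u$ and all learners with seed $\delta$.

\medskip

The limit of $\epsilon_p$ involves two small dimensional problems. For a $d\times d$ matrix $Q\succeq0$, let $\mathcal E(Q)$ be the Bayes error for guessing the class $j$ of the target task $t$ from $Q^{\frac12}a_{tj}+g$. This function is continuous and nonincreasing. For a $db\times db$ matrix $q\succeq0$ and $a\sim\pi_u$, let
\[
\psi_u(q)=\KL\big(\text{law of }q^{\frac12}a+g\ \big\|\ \mathcal N(0,I_{db})\big).
\]

A \emph{design} consists of an integer $D$, called its size, and a finite list of triples $(u_l,w_l,K_l)$. Here $u_l$ is a type, the weights $w_l\ge0$ satisfy $\sum_{l:u_l=u}w_l\le\alpha_u$, and $0\preceq K_l\preceq I_{Db}$. Its cost for type $u$ is
\[
{\rm cost}_u=\sum_{l:\,u_l=u}\frac{w_l}{2D}\log\det(I_{Db}-K_l)^{-1}.
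\]
Given a symmetric operator $0\preceq P\prec I$ on $\RR^{D\times d}$, let $V\in\RR^{D\times d}$ be centered Gaussian with covariance $P/D$, and set
\begin{equation}\label{eq:potential}
Q(P)=\EE[V^\trans V],\qquad
\Psi(P)=\sum_lw_l\,\psi_{u_l}\big(\EE[\bV^\trans K_l\bV]\big)+\frac{\tr P+\log\det(I-P)}{2D}.
\end{equation}

\begin{theorem}[Optimal error under a bit budget]\label{th:main}
Under Assumptions~\ref{ass:data}--\ref{ass:growth},
\[
\lim_{\delta\downarrow0}\liminf_{p\to\infty}\epsilon_p(\beta,\delta)
=\lim_{\delta\downarrow0}\limsup_{p\to\infty}\epsilon_p(\beta,\delta)
=\epsilon^\star(\beta),
\]
where $\epsilon^\star(\beta)=\lim_{\delta\downarrow0}\epsilon^\star_\delta(\beta)$ and, the infimum being over designs and operators $P$,
\begin{equation}\label{eq:formula}
\epsilon^\star_\delta(\beta)=\inf\Big\{\mathcal E(Q(P))\ :\ {\rm cost}_u\le\beta_u+\delta\text{ for all }u,\quad\Psi(P)\ge\max\Psi-\delta\Big\}.
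\end{equation}
\end{theorem}

In particular, no nonlinear code improves on the channels \eqref{eq:gauss}. Algorithm~\ref{alg} turns a design into a scheme by simulating these channels through rejection sampling, a standard device \cite{HJMR}.

\begin{algorithm}[h]
\caption{Compression scheme attached to a design.}\label{alg}
\begin{algorithmic}
\STATE {\bf Split} the features into groups of $D$, and discard the remainder.
\STATE {\bf Assign} $w_lp+o(p)$ batches of type $u_l$ to entry $l$, and discard unassigned batches.
\FOR{each batch $x_i$, assigned to entry $l$}
\STATE Let $K$ act as $K_l$ on each group, and let $M=e^{p^{2/3}}\det(I-K)^{-1/2}$.
\STATE Let $r(y)$ be the density of the output of \eqref{eq:gauss} given $x_i$, relative to $\mathcal N(0,I_{pb})$.
\STATE {\bf Scan} $\lceil pM\rceil$ fresh shared codewords $y\sim\mathcal N(0,I_{pb})$, accepting each with probability $1_{r(y)\le M}\,r(y)/M$.
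\STATE {\bf Send} the index of the first accepted codeword (index $1$ if there is none).
\ENDFOR
\STATE {\bf Classify} with the Bayes rule for the channels \eqref{eq:gauss}.
\end{algorithmic}
\end{algorithm}

\subsection{Clean labels}

Suppose that class $j$ of Task~$t$ has $\nu_{tj}p+o(p)$ correctly labelled samples, batched by class, and a budget of $R_{tj}$ nats per coordinate. Thus $\beta_{tj}=\nu_{tj}R_{tj}$.

\begin{corollary}[Supervised MTL]\label{cor:sup}
In this setting,
\[
\epsilon^\star=\mathcal E\big(\bar J(I_d+\bar J)^{-1}\big),\qquad
\bar J=\sum_{t,j}\nu_{tj}\big(1-e^{-2bR_{tj}}\big)a_{tj}a_{tj}^\trans .
\]
\end{corollary}

For two equally likely target classes, $\mathcal E(Q)=\mathcal Q(\frac12\|Q^{\frac12}(a_{t1}-a_{t2})\|)$. We recover the error of MTL-SPCA with optimal labels \cite{TCP,NC}, with each sample size multiplied by $1-e^{-2bR_{tj}}$. The rate needed for a given error is proportional to $1/b$.

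\subsection{No labels: a phase transition in bits}

Suppose now that Task~$t$ has two equally likely classes with means $\pm Ua_t$. It has $\nu_tp+o(p)$ independent unlabelled samples, batched by task, and a budget of $R_t>0$ nats per coordinate. Let $\phi$ be the concave envelope of $R\mapsto(1-e^{-2R})^2$, that is,
\[
\phi(R)=\begin{cases}(R/R_\star)(1-e^{-2R_\star})^2,&R\le R_\star,\\ (1-e^{-2R})^2,&R\ge R_\star,\end{cases}
\]
where $R_\star\approx0.628$ is the positive solution of $e^{2R}=1+4R$.

\begin{corollary}[Unsupervised MTL]\label{cor:unsup}
Let $\varrho$ be the spectral radius of the $k\times k$ matrix with entries $(a_t^\trans a_{t'})^2\,\nu_{t'}\phi(R_{t'})$. The following holds for every batch size $b$.
\begin{enumerate}
\item If $\varrho<1$, then $\epsilon^\star=\frac12$ for every target task.
\item If $\varrho>1$ and the graph joining the tasks with $a_t^\trans a_{t'}\ne0$ is connected, then $\epsilon^\star<\frac12$ for every target task.
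\end{enumerate}
\end{corollary}

For one task and $R\to\infty$, this is the usual threshold $n\|\mu\|^4=p$. Minimizing the budget over the number of samples gives instead the threshold
\[
\frac{R_\star}{\phi(R_\star)\log2}\cdot\frac{p^2}{\|\mu\|^4}\approx1.771\,\frac{p^2}{\|\mu\|^4}\quad\text{bits.}
\]
It is reached by keeping about $1.954\,p/\|\mu\|^4$ samples at $0.906$ bit per coordinate, and discarding all others. Unlike in Corollary~\ref{cor:sup}, the batch size plays no role. The compression that makes MTL-SPCA so cheap has no counterpart for unlabelled batches.

\subsection{Mixed labels and optimal precision}

Since the model is isotropic, one may expect designs of size $D=1$ to be enough. These let the precision vary between samples but not between features.

\begin{corollary}[Pilot features]\label{cor:pilot}
Let $d=b=1$. The infimum in \eqref{eq:formula} can be restricted to diagonal matrices $K_l$ and $P$. It cannot always be restricted to $D=1$: in some binary problems with one labelled and one unlabelled type, doing so strictly increases $\epsilon^\star$.
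\end{corollary}

In the example, the labelled samples spend their whole budget on a few \emph{pilot} features. The unlabelled samples send these features accurately, which lets the learner guess their classes, and send the other features coarsely.

\begin{remark}[Scope]
The budget counts bits and not operations: Algorithm~\ref{alg} uses exponentially large codebooks, and the model parameters are taken as known. The encoders do not interact, and $b$ is fixed as $p\to\infty$. In general we give no bound on the size $D$ needed to approach \eqref{eq:formula}.
\end{remark}

\section{Conclusion}

In the Gaussian model of MTL, the search over all compression schemes reduces to a search over linear Gaussian channels. This gives an exact benchmark for quantization, puncturing and sketching of the samples, and shows that the price of learning depends sharply on the presence of labels. Batches of size proportional to $p$, for which an encoder may exploit its own sample covariance matrix, remain to be understood, as do interactive encoders.

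\appendix
\section*{Supplementary material}

Constants $C$ may change from line to line. They depend on the model, on $\varepsilon$ and on the spread constant, but not on the dimension or on the channels.

\section{Standard facts}

Let $\xi$ be a random vector with finite moments, and let $T$ be any side information, with $g$ independent of $(\xi,T)$. We use two known identities \cite{GSV,PP,RPD}.
\begin{itemize}
\item[(F1)] The map $S\mapsto I(\xi;S^{\frac12}\xi+g\,|\,T)$ is concave on positive semidefinite matrices, with gradient $\frac12\EE\Cov(\xi|T,S^{\frac12}\xi+g)$.
\item[(F2)] If $\Sigma_\gamma=\Cov(\xi|T,\gamma\xi+\sqrt\gamma g)$, then $\frac{d}{d\gamma}\EE\tr\Sigma_\gamma=-\EE\|\Sigma_\gamma\|_F^2$.
\end{itemize}
The use of (F2) to make a posterior covariance small is the pinning argument of \cite{Eld,EM}.

By (F1), $\psi_u$ is convex with gradient $\frac12F_u(q)$, where $F_u(q)=\EE[\hat a\hat a^\trans]$ and $\hat a=\EE[a|q^{\frac12}a+g]$. In particular $0\preceq F_u\preceq CI$. We also use that, for $J\succeq0$,
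\begin{equation}\label{eq:legendre}
\max_{0\preceq P\prec I}\big\{\tr JP+\tr P+\log\det(I-P)\big\}=\tr J-\log\det(I+J).
\end{equation}
The maximizer is $P_J=J(I+J)^{-1}$. By strong concavity, any other $P$ falls short by at least $\frac12\|P-P_J\|_F^2$.

\section{Proof of Theorem~\ref{th:lan}}

All expectations are under $\PP_0$. A spread vector satisfies $\EE(e^\trans v)^2\le C/N$ and $\EE(e^\trans v)^4\le C/N^2$ for unit vectors $e$. Writing $e^{t\|v\|^2}=\EE_ge^{\sqrt{2t}\,g^\trans v}$ shows that $\EE e^{t\|v\|^2}$ stays bounded as $N\to\infty$, for each fixed $t$.

Consider the operator $\mathcal V(B)=\EE[(v^\trans Bv)vv^\trans]$ on symmetric matrices. If $v'$ is an independent copy of $v$, its Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:HS}
\|\mathcal V\|_{\rm HS}^2=\EE(v^\trans v')^4\le C/N^2 .
\end{equation}

Let $Y=\gamma x+\sqrt\gamma g$, and define
\[
\Lambda(y)=\log\EE\big[e^{y^\trans x-\gamma\|x\|^2/2}\,\big|\,T\big],\qquad\Sigma(y)=\nabla^2\Lambda(y).
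\]
Then $c=\nabla\Lambda(Y)$ and $\Sigma\equiv\Sigma(Y)=\Cov(x|T^+)$. By (F2), we can choose $\gamma\in[\varepsilon,2\varepsilon]$ such that
\begin{equation}\label{eq:pin}
\EE\|\Sigma\|_F^2\le N/\varepsilon .
\end{equation}

\paragraph{Step 1: the log-likelihood is quadratic.}
We have $L(v)=\EE[e^{v^\trans x-\|v\|^2/2}|T^+]=e^{\Lambda(Y+v)-\Lambda(Y)-\|v\|^2/2}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\log L(v)-c^\trans v+\tfrac12v^\trans(I-\Sigma)v=\int_0^1(1-\theta)\,v^\trans\big(\Sigma(Y+\theta v)-\Sigma(Y)\big)v\,d\theta .
\end{equation}
Given $(x,T,v)$, the vector $Y$ is Gaussian with covariance $\gamma I$. The density of $Y+\theta v$ relative to $Y$ therefore has second moment $e^{\theta^2\|v\|^2/\gamma}$. By the Cauchy--Schwarz inequality, for any function $\chi$ and any $\theta\in[0,1]$,
\begin{equation}\label{eq:shift}
\EE\big[(1+\|v\|^2)\,|\chi(T,Y+\theta v,v)|\big]\le C\big(\EE\,\chi(T,Y,v)^2\big)^{1/2}.
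\end{equation}

Fix $\eta>0$. Let $B_1,B_2,\dots$ be the orthonormal eigenvectors of $\mathcal V$ whose eigenvalues $\lambda_j$ are at least $\eta/N$, and let $\Pi$ project on their span. By \eqref{eq:HS} there are at most $C/\eta^2$ of them. Since $v$ is independent of $T^+$, \eqref{eq:pin} yields
\[
\EE\big(v^\trans(\Sigma-\Pi\Sigma)v\big)^2\le(\eta/N)\,\EE\|\Sigma\|_F^2\le\eta/\varepsilon .
\]
By \eqref{eq:shift}, replacing $\Sigma(\cdot)$ by $\Pi\Sigma(\cdot)$ on the right of \eqref{eq:taylor} costs at most $C\sqrt\eta$ in $L^1$.

Set $A_j=\sqrt NB_j$ and $S_j(y)=\frac1N\tr A_j\Sigma(y)$, so that
\[
v^\trans(\Pi\Sigma(y))v=\sum_j(v^\trans A_jv)\,S_j(y).
\]
For a unit vector $e$, we have $\lambda_j|e^\trans B_je|=|\EE[(v^\trans B_jv)(e^\trans v)^2]|\le C\lambda_j^{1/2}/N$. Hence $\|A_j\|\le C/\sqrt\eta$. With $r=x-c$, the gradient of $S_j$ is $\nabla S_j(Y)=\frac1N\EE[(r^\trans A_jr)\,r\,|\,T^+]$, and so
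\[
\|\nabla S_j(Y)\|^2\le\|A_j\|^2\,\|\Sigma\|\ \EE\big[\|r\|^4/N^2\,\big|\,T^+\big].
\]
Since $\EE\|r\|^8\le CN^4$, \eqref{eq:pin} gives
\[
\EE\big(v^\trans\nabla S_j(Y)\big)^2\le\frac CN\,\EE\|\nabla S_j(Y)\|^2\le\frac{C}{\eta\sqrt N}.
\]
We integrate along the segment from $Y$ to $Y+\theta v$ and apply \eqref{eq:shift} at each point. This gives
\[
\EE\big|(v^\trans A_jv)\big(S_j(Y+\theta v)-S_j(Y)\big)\big|\le C\eta^{-1}N^{-1/4}.
\]
Thus \eqref{eq:taylor} has $L^1$ norm at most $C\sqrt\eta+C\eta^{-3}N^{-1/4}$. As $\eta$ is arbitrary, it tends to zero.

\paragraph{Step 2: few values of $\Sigma$ suffice.}
The operator $\mathcal C(B)=\EE[\langle\Sigma,B\rangle\Sigma]$ has trace at most $N/\varepsilon$. Let $\Pi'$ project on its $s$ leading eigenvectors. The restriction of $\mathcal C$ to their orthogonal complement has Hilbert--Schmidt norm at most $N/(\varepsilon\sqrt s)$.

The vector $\Pi'\Sigma/\sqrt N$ lives in dimension $s$ and has second moment at most $1/\varepsilon$. It can therefore be rounded, with mean error at most $1/s$, to a variable $\omega$ whose number of values depends only on $(s,\varepsilon)$. Note that $\omega$ does not depend on the law of $v$.

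Let $\Sigma_\omega=\EE[\Sigma|\omega]$. By \eqref{eq:HS},
\[
\EE\big(v^\trans[(I-\Pi')(\Sigma-\Sigma_\omega)]v\big)^2\le\frac{C}{\sqrt s},\qquad
\EE\big|v^\trans[\Pi'(\Sigma-\Sigma_\omega)]v\big|\le\frac{C\,\EE\|\Pi'(\Sigma-\Sigma_\omega)\|_F}{\sqrt N}\le\frac Cs .
\]
We let $s\to\infty$ so slowly that $\omega$ has at most $\log\log N$ values. Then $v^\trans(\Sigma-\Sigma_\omega)v\to0$ in $L^1$.

\paragraph{Step 3: the rate.}
For every symmetric $B$, the variable $x^\trans Bx$ has variance $2\|B\|_F^2$. By duality, $\|\EE[xx^\trans|\omega]-I\|_F^2\le2/\PP_0(\omega)$. Since $\Sigma_\omega\preceq\EE[xx^\trans|\omega]$, the positive part of $\Sigma_\omega-I$ satisfies
\[
\EE\tr(\Sigma_\omega-I)_+\le\sqrt{2N\log\log N}=o(N).
\]
Put $K_\omega=(I-\Sigma_\omega)_+$. Then $\EE\,v^\trans(\Sigma_\omega-I)_+v\to0$, and \eqref{eq:lan} follows from Steps 1 and 2.

Gaussian laws maximize entropy for a given covariance, so $I(x;T^+)\ge-\frac12\EE\log\det\Sigma_\omega$. Also,
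\[
-\log\det(I-K_\omega)\le-\log\det\Sigma_\omega+\tr(\Sigma_\omega-I)_+ .
\]
Finally $I(x;T^+)\le I(x;T)+\frac N2\log(1+\gamma)$, because $T$ and $Y$ are independent given $x$. This proves \eqref{eq:rate}.\qed

\section{The free energy}

In this section, batch $i$ is observed through a channel whose output $T_i$ satisfies \eqref{eq:lan} uniformly in $i$, with $N=pb$, a statistic $\omega_i$ and matrices $K_{i\omega}$. This applies to the enriched messages of Theorem~\ref{th:lan}, and to the channels \eqref{eq:gauss} with constant $\omega_i$.

For an operator $J\succeq0$ on $\RR^{p\times d}$, let
\[
W_i(J)=\big(T_1,\dots,T_i,\ \sqrt p\,J^{\frac12}U+G\big).
\]
Let $Z_i(J)$ be the likelihood ratio of $W_i(J)$ with respect to its law when $U=0$, and set $f_i(J)=\frac1p\EE\log Z_i(J)$.

\begin{proposition}\label{prop:free}
Let $\Psi$ be the potential \eqref{eq:potential} with $D=p$ and with the entries $(u(i),\ \PP_0(\omega_i=\omega)/p,\ K_{i\omega})$, indexed by $(i,\omega)$. Uniformly over $J$ of bounded norm,
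\[
f_{\bar n}(J)=\max_P\Big\{\Psi(P)+\frac{\tr JP}{2p}\Big\}+o(1).
\]
\end{proposition}

We write $\hat U=\EE[U|W_i(J)]$, the pair $(i,J)$ being clear from the context. By (F1), for $B\succeq0$,
\begin{equation}\label{eq:deriv}
\frac{d}{ds}f_i(J+sB)\Big|_{s=0^+}=\frac12\EE\langle\hat U,B\hat U\rangle .
\end{equation}
The right side is at most $d\|B\|/2$ and is nondecreasing in $J$.

We call $(i,J)$ \emph{good} if $\EE\|\Cov(U|W_i(J))\|_F^2\le p^{-1/2}$. By (F2) and Markov's inequality, for every $(i,J)$,
\begin{equation}\label{eq:good}
\{s\ge0:(i,J+sI)\text{ is not good}\}\ \text{ has measure at most }dp^{-1/2}.
\end{equation}
From now on $\eta=p^{-1/4}$.

\begin{lemma}[Adding one message]\label{lem:cavity}
Uniformly over good pairs $(i-1,J)$, with $\hat U=\EE[U|W_{i-1}(J)]$,
\[
p\big(f_i(J)-f_{i-1}(J)\big)=\sum_\omega\PP_0(\omega_i=\omega)\,\EE\,\psi_{u(i)}\big(\hat\bU^\trans K_{i\omega}\hat\bU\big)+o(1).
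\]
\end{lemma}

\begin{proof}
Write $W=W_{i-1}(J)$, and fix $a$. Let $U,U'$ be independent draws from the posterior. The $\chi^2$ divergence of the law of $\bU a+g$ given $W$ from $\mathcal N(\hat\bU a,I)$ equals
\[
\EE\big[e^{a^\trans(\bU-\hat\bU)^\trans(\bU'-\hat\bU)a}\,\big|\,W\big]-1 .
\]
The exponent tends to zero in $L^2$, because the pair is good, and it has bounded exponential moments. Hence
\begin{equation}\label{eq:tv}
\EE\,\big\|\text{law}(\bU a+g\,|\,W)-\mathcal N(\hat\bU a,I)\big\|_{\rm TV}\to0 .
\end{equation}

Now let $T_i\sim\PP_0$ be independent of $W$, and let $\EE_a$ average over $a\sim\pi_{u(i)}$. The left side of the lemma is $\EE[\ell\log\ell]$, where $\ell=\EE_a\EE[L(\bU a)|W,T_i]$. We have $\EE\ell^2\le\EE e^{\|\bU a\|^2}\le C$, so $\ell\log\ell$ is uniformly integrable. Set
\[
h=\hat\bU^\trans c,\qquad q=\hat\bU^\trans K_{i\omega_i}\hat\bU .
\]
The pair $(q,h)$ is tight. By \eqref{eq:tv} and data processing, $\ell-\EE_aL(\hat\bU a)\to0$ in $L^1$. Since $\hat\bU a$ is spread, \eqref{eq:lan} then gives
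\[
\ell-\EE_ae^{h^\trans a-a^\trans qa/2}\to0\quad\text{in probability.}
\]
By the definition of $\psi_u$, it remains to show that in any limit point, $h$ has law $\mathcal N(0,q)$ given $q$.

Let $v$ be spread, and let $\sigma(v)$ be the sign of $\PP_v(\omega)-\PP_0(\omega)$. By the Cauchy--Schwarz inequality in $x\sim\mathcal N(0,I_N)$,
\[
\EE|\PP_v(\omega)-\PP_0(\omega)|\le\big\|\EE_v[\sigma(v)(e^{v^\trans x-\|v\|^2/2}-1)]\big\|_{L^2}\le\big(\EE|e^{v^\trans v'}-1|\big)^{1/2}\le CN^{-1/4}.
\]
We sum this over $\omega$, with $v=\hat\bU\theta$ for a fixed $\theta\in\RR^{db}$. For bounded continuous $\chi$ we get $\EE[\chi(q)L(\hat\bU\theta)]=\EE\chi(q)+o(1)$. By \eqref{eq:lan}, $L(\hat\bU\theta)$ may be replaced by $e^{h^\trans\theta-\theta^\trans q\theta/2}$, since both are bounded in $L^2$. In a limit point, therefore, $\EE[e^{h^\trans\theta}|q]=e^{\theta^\trans q\theta/2}$ for all $\theta$.
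\end{proof}

\begin{lemma}[One-sided control of overlaps]\label{lem:overlap}
If $(i,J)$ is good and $0\preceq B\preceq CI$, then
\[
\EE\Big(\frac12\langle\hat U,B\hat U\rangle-\frac{f_i(J+\eta B)-f_i(J)}\eta\Big)_+\le Cp^{-1/8}(1+\|J\|).
\]
\end{lemma}

\begin{proof}
We first show that, for every $J$, the variable $\Phi=\log Z_i(J)$ has variance at most $Cp(1+\|J\|)^2$. Let $\Phi_j$ be the same quantity computed without $T_j$. Then $e^{\Phi-\Phi_j}$ is the conditional likelihood ratio $\ell$ of $T_j$ given the other observations. As in the previous proof,
\[
\EE(\Phi-\Phi_j)^2=\EE_{T_j\sim\PP_0}[\ell\log^2\ell]\le C .
\]
Given $U$, the $T_j$ and $G$ are independent, and $\nabla_G\Phi=\sqrt pJ^{\frac12}\hat U$. The Efron--Stein and Gaussian Poincar\'e inequalities give $\EE\operatorname{Var}(\Phi|U)\le Cp(1+\|J\|)$. The derivative of $\EE[\Phi|U]$ in a unit direction $V$ is
\[
p\,\EE[\langle V,J\hat U\rangle|U]+\sum_{j\le i}\EE\big[(\Phi-\Phi_j)\,z_j^\trans\bV a_j\,\big|\,U\big].
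\]
Each term of the sum is at most $C\,\EE[(\Phi-\Phi_j)^2|U]^{1/2}$, whatever $V$. The gradient thus has mean square at most $Cp^2(1+\|J\|)^2$. The Poincar\'e constant of $U$ is $1/p$, which proves the variance bound.

Next, realize the side observation $J+\eta B$ by appending $W'=\sqrt{p\eta}B^{\frac12}U+G'$ to $W_i(J)$. Then $Z_i(J+\eta B)/Z_i(J)$ is the conditional density of $W'$ relative to the standard Gaussian law. Another such density is
\[
\zeta=\exp\Big(\sqrt{p\eta}\,\langle B^{\frac12}\hat U,W'\rangle-\frac{p\eta}2\langle\hat U,B\hat U\rangle\Big).
\]
The ratio of $\zeta$ to the true density has mean at most one, so
\[
\EE\big(\log\zeta-\log Z_i(J+\eta B)+\log Z_i(J)\big)_+\le1 .
\]
Moreover,
\[
\frac{\log\zeta}{p\eta}=\frac12\langle\hat U,B\hat U\rangle+\langle B\hat U,U-\hat U\rangle+\frac{\langle B^{\frac12}\hat U,G'\rangle}{\sqrt{p\eta}} .
\]
Since the pair is good, the last two terms are $O(p^{-1/8})$ in $L^1$. We conclude by applying the variance bound at $J$ and at $J+\eta B$.
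\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Fix $i$. To each family $(q_\omega)$ of positive semidefinite matrices, attach the \emph{tangent pair} $(B,\kappa)$ defined by the identity
\[
\frac12\langle V,BV\rangle-\kappa=\sum_\omega\PP_0(\omega_i=\omega)\Big[\psi_{u(i)}(q_\omega)+\frac12\big\langle F_{u(i)}(q_\omega),\bV^\trans K_{i\omega}\bV-q_\omega\big\rangle\Big]
\]
for all $V\in\RR^{p\times d}$. Then $0\preceq B\preceq CI$ and $\kappa\ge0$. Note that $f_0(J)=\frac1{2p}(\tr J-\log\det(I+J))$. A convex function is the maximum of its tangents, so \eqref{eq:legendre} gives
\begin{equation}\label{eq:dual}
\max_P\Big\{\Psi(P)+\frac{\tr JP}{2p}\Big\}=\max_{(B_i,\kappa_i)}\Big\{f_0\Big(J+\frac1p\sum_iB_i\Big)-\frac1p\sum_i\kappa_i\Big\},
\end{equation}
where one tangent pair is chosen for each batch.

\emph{Lower bound.} Fix tangent pairs, and set $J_i=J+sI+\frac1p\sum_{j>i}B_j$. Let $m_i(s)=\frac12\EE\langle\hat U,B_i\hat U\rangle$, computed at $(i-1,J_i)$. This function is bounded and nondecreasing. When the pair is good, Lemma~\ref{lem:cavity} and convexity give
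\[
p\big(f_i(J_i)-f_{i-1}(J_i)\big)\ge m_i(s)-\kappa_i-o(1).
\]
Otherwise the same holds with $C$ in place of $o(1)$, since the left side is nonnegative. By \eqref{eq:deriv},
\[
p\big(f_{i-1}(J_{i-1})-f_{i-1}(J_i)\big)\le m_i(s+C/p).
\]
Subtract, and average over $s\in[0,\eta]$. By \eqref{eq:good}, the pairs that are not good have vanishing weight. The average of $m_i(s+C/p)-m_i(s)$ is at most $C/(p\eta)$. We sum over $i$ and remove $sI$ by \eqref{eq:deriv}. This gives
\[
f_{\bar n}(J)\ge f_0\Big(J+\frac1p\sum_iB_i\Big)-\frac1p\sum_i\kappa_i-o(1).
\]

\emph{Upper bound.} We claim that for every $(i,J)$ there is a tangent pair such that
\begin{equation}\label{eq:step}
p\big(f_i(J)-f_{i-1}(J)\big)\le\frac{f_{i-1}(J+\eta B)-f_{i-1}(J)}\eta-\kappa+o(1)(1+\|J\|).
\end{equation}
The left side is $\EE\KL(\text{law}(T_i|W_{i-1}(J))\,\|\,\PP_0)$, which is nondecreasing in $J$ by convexity. Adding $sI$ to $J$ changes the difference quotient by $O(s/\eta)$. By \eqref{eq:good}, we may therefore assume that $(i-1,J)$ is good, and apply Lemma~\ref{lem:cavity}.

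Restrict each $q_\omega$ to a grid of mesh $1/\log\log N$ in the positive semidefinite matrices of norm at most $2d$. This leaves $p^{o(1)}$ tangent pairs. Since $\psi_u$ is Lipschitz and $\EE(\|\hat U\|_F^2-2d)_+\to0$, the left side of \eqref{eq:step} is at most
\[
\EE\max_{(B,\kappa)\text{ on the grid}}\Big\{\frac12\langle\hat U,B\hat U\rangle-\kappa\Big\}+o(1).
\]
Summing the errors of Lemma~\ref{lem:overlap} over the grid proves \eqref{eq:step}.

Let $\xi_i$ be independent Bernoulli variables with mean $1/(p\eta)$. Then \eqref{eq:step} reads
\[
f_i(J)\le\EE f_{i-1}(J+\eta\xi_iB)-\frac\kappa p+o(1/p)(1+\|J\|).
\]
We iterate from $J_{\bar n}=J$, setting $J_{i-1}=J_i+\eta\xi_iB_i$, where $(B_i,\kappa_i)$ is the pair chosen at $(i,J_i)$. As $\EE\|J_i\|\le C$,
\[
f_{\bar n}(J)\le\EE\Big[f_0\Big(J+\sum_i\eta\xi_iB_i\Big)-\frac1p\sum_i\kappa_i\Big]+o(1).
\]
The terms $(\eta\xi_i-1/p)B_i$ are martingale differences for decreasing $i$. Their sum therefore has mean square Frobenius norm at most $C\eta p$. The function $f_0$ is $C/\sqrt p$-Lipschitz for this norm. Replacing $\eta\xi_i$ by $1/p$ thus costs $O(\sqrt\eta)$, and \eqref{eq:dual} ends the proof.
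\end{proof}

\section{Proof of Theorem~\ref{th:main}}

We identify a $d\times d$ matrix $H\succeq0$ with the operator $V\mapsto VH$. For this operator $J$ we have $\frac1p\tr JP=\langle H,Q(P)\rangle$. Write $f=f_{\bar n}$, and let $\bar Q(s)=\EE[\hat U^\trans\hat U]$ be computed from all messages and the seed $J=sI$. The matrix $\bar Q(s)$ is nondecreasing in $s$, and $\bar Q(s)\preceq I_d$.

\begin{lemma}\label{lem:error}
For the channels of the previous section and any $\delta>0$, there is $s=s_p\in[\delta,2\delta]$ such that the Bayes error with seed $s$ is $\mathcal E(\bar Q(s))+o(1)$.
\end{lemma}

\begin{proof}
The integral of $\tr(\bar Q(s+\eta)-\bar Q(s))$ over $s\ge0$ is at most $d\eta$. Together with \eqref{eq:good}, this lets us choose $s$ such that $(\bar n,sI)$ is good and $\bar Q(s+\eta)-\bar Q(s)\to0$.

For a unit vector $e\in\RR^d$, apply Lemma~\ref{lem:overlap} with $B=ee^\trans$. By \eqref{eq:deriv}, the positive part of $e^\trans(\hat U^\trans\hat U-\bar Q(s))e$ tends to zero in $L^1$. This variable is centered, so $\hat U^\trans\hat U-\bar Q(s)\to0$ in $L^1$.

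By \eqref{eq:tv} with $b=1$, a test sample of class $j$ has conditional law $\mathcal N(\hat Ua_{tj},I_p)$, up to a vanishing error in total variation. The Bayes error for these laws is $\mathcal E(\hat U^\trans\hat U)$.
\end{proof}

\paragraph{No scheme does better.}
Take any sequence of schemes with budget $\beta+\delta$. We fix their shared randomness at a value that does not increase the error. Enrich each message as in Theorem~\ref{th:lan}, with $\varepsilon=\delta$. This can only lower the Bayes error.

Consider the list of Proposition~\ref{prop:free}. Multiplying its weights by $1-o(1)$ makes it a design, and changes $\Psi$ uniformly by $o(1)$. By \eqref{eq:rate} and $I(x;T_i)\le\log|\mathcal T_i|$, it satisfies ${\rm cost}_u\le\beta_u+C_0\delta$ for large $p$, where $C_0$ depends only on the model.

Let $P$ maximize $\Psi(P)+\frac32\delta\tr Q(P)$. Then $\Psi(P)\ge\max\Psi-\frac32d\delta$. For a unit vector $e$, we apply \eqref{eq:deriv} and then Proposition~\ref{prop:free} twice:
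\[
\frac\delta2e^\trans\bar Q(2\delta)e\le f(3\delta I)-f(3\delta I-\delta ee^\trans)\le\frac\delta2e^\trans Q(P)e+o(1).
\]
By Lemma~\ref{lem:error}, the error with seed $\delta$ is at least $\mathcal E(\bar Q(2\delta))-o(1)$, and hence at least $\mathcal E(Q(P))-o(1)$. Taking $C_0\ge\frac32d$, we obtain
\[
\liminf_p\epsilon_p(\beta,\delta)\ge\epsilon^\star_{C_0\delta}(\beta).
\]

\paragraph{Algorithm~\ref{alg} attains the bound.}
Let $\delta<1$, and fix a design and an operator $P$ that are admissible in $\epsilon^\star_{\delta^2}(\beta)$. The algorithm uses ${\rm cost}_u\,p^2+o(p^2)$ nats for type $u$.

If $y$ is the output of \eqref{eq:gauss}, then
\[
\log r(y)=\tfrac12\log\det(I-K)^{-1}+\tfrac12\big(\|y\|^2-\|g\|^2\big).
\]
Here $y-K^{\frac12}\bU a_i$ is standard Gaussian. By $\chi^2$ tail bounds, $\PP(r(y)>M)=o(1/p)$. Given $x_i$, an accepted codeword has the law of $y$ conditioned on $r(y)\le M$. When this event has probability at least $\frac12$, the scan fails with probability at most $e^{-p/2}$. Summing over batches, the selected codewords may be replaced by exact outputs of \eqref{eq:gauss}, at a cost $o(1)$ in total variation.

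We apply Proposition~\ref{prop:free} to these channels. Consider any operator in its maximum, and replace it by the block diagonal operator that repeats the average of its diagonal blocks, one block per group of features. Up to $o(1)$, this leaves the $\psi$ terms unchanged. By Fischer's inequality and the concavity of $\log\det$, it does not decrease the remaining term. Hence $f(0)\le\max\Psi+o(1)$, where $\Psi$ is the potential of the fixed design. Choosing instead the operator that repeats $P$ gives
\[
f(\delta ee^\trans)\ge\Psi(P)+\frac\delta2e^\trans Q(P)e-o(1).
\]
By \eqref{eq:deriv}, $f(\delta ee^\trans)-f(0)\le\frac\delta2e^\trans\bar Q(\delta)e$. Therefore $\bar Q(\delta)\succeq Q(P)-3\delta I_d$ for large $p$. Lemma~\ref{lem:error} and the uniform continuity of $\mathcal E$ yield
\[
\limsup_p\epsilon_p(\beta,2\delta)\le\epsilon^\star_{\delta^2}(\beta)+o_\delta(1),
\]
where $o_\delta(1)\to0$ with $\delta$. Letting $\delta\downarrow0$ in the two bounds proves the theorem.\qed

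\section{Proofs of the corollaries}

For a design and an operator $P$, define $J$ by
\[
\langle V',JV'\rangle=\sum_lw_l\,\big\langle F_{u_l}(\EE[\bV^\trans K_l\bV]),\ \bV'^\trans K_l\bV'\big\rangle\quad\text{for all }V'\in\RR^{D\times d},
\]
with $V$ as in \eqref{eq:potential}. Replacing each $\psi$ by its tangent gives a minorant of $\Psi$ that is exact at $P$. By \eqref{eq:legendre},
\begin{equation}\label{eq:fixed}
\Psi(P)\ge\max\Psi-\delta\quad\Longrightarrow\quad\|P-P_J\|_F^2\le4D\delta .
\end{equation}
Also, $Q(P)$ is the average of the $D$ diagonal $d\times d$ blocks of $P$, so $\|Q(P)-Q(P')\|_F\le\|P-P'\|_F/\sqrt D$.

\begin{proof}[Proof of Corollary~\ref{cor:sup}]
For the type $u=(t,j)$, the vector $a=1_b\otimes a_{tj}$ is deterministic, and $\alpha_u=\nu_{tj}/b$. Let $\bar K_l$ be the compression of $K_l$ to the subspace $(1_b/\sqrt b)\otimes\RR^D$. Then
\[
J:\ V\mapsto b\sum_lw_l\bar K_lVa_{u_l}a_{u_l}^\trans .
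\]
By eigenvalue interlacing, $\det(I-\bar K_l)\ge\det(I-K_l)$. By Jensen's inequality,
\[
\sum_{l:u_l=u}w_l\,\frac{\tr\bar K_l}D\le\alpha_u\big(1-e^{-2\,{\rm cost}_u/\alpha_u}\big).
\]
The average diagonal block of $J$ is thus at most $\bar J+O(\delta)I_d$. The map $J\mapsto J(I+J)^{-1}$ is operator concave and operator monotone, so $Q(P_J)\preceq\bar J(I+\bar J)^{-1}+O(\delta)I_d$. With \eqref{eq:fixed}, this gives the lower bound on $\epsilon^\star$. It is attained by $D=1$, $w_u=\alpha_u$ and $K_u=(1-e^{-2bR_{tj}})1_b1_b^\trans/b$.
\end{proof}

For Corollary~\ref{cor:unsup}, let $\psi^{(b)}$ be the function $\psi$ attached to a uniform vector $s\in\{\pm1\}^b$. We have $2(\psi^{(1)})'=F$, where $F(q)=\EE\tanh(q+\sqrt qg)$ is increasing and $F(q)=q+o(q)$ as $q\to0$.

\begin{lemma}\label{lem:rad}
For all $q\succeq0$, $\psi^{(b)}(q)\le\frac14\|q\|_F^2$.
\end{lemma}

\begin{proof}
We use the conditional second moment method \cite{BMVVX,PWBM}. Consider $\lfloor\alpha p\rfloor$ uncompressed samples $\sqrt\lambda Us_i+z_i$, with $U\in\RR^{p\times b}$ and $\alpha\lambda^2<1$. Choose $\tau>1$ with $\alpha\lambda^2\tau^2<1$. The event
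\[
E=\Big\{U^\trans U\preceq\tau I_b,\ \ \sum_is_is_i^\trans\preceq\tau\alpha pI_b\Big\}
\]
has probability tending to one. With primes denoting an independent copy, the likelihood ratio conditioned on $E$ has second moment at most
\[
C\,\EE\big[1_{E'}e^{\lambda\sum_is_i^\trans U^\trans U's_i'}\big]\le C\,\EE\big[1_{E'}e^{\lambda^2\tau\alpha p\|U^\trans U'\|_F^2/2}\big]\le C(1-\alpha\lambda^2\tau^2)^{-b^2/2}.
\]
Here we integrated first over the $s_i$ and then over $U$. By the convexity of $\KL$, the complement of $E$ adds at most $\frac\lambda2\EE[1_{E^c}\sum_i\|Us_i\|^2]=o(p)$ to $pf(0)$. Thus $f(0)\to0$, and Proposition~\ref{prop:free} gives, for all $b\times b$ matrices $0\preceq P\prec I$,
\[
\alpha\psi^{(b)}(\lambda P)\le-\tfrac12\big(\tr P+\log\det(I-P)\big).
\]
Take $P=q/\lambda$, let $\alpha\uparrow\lambda^{-2}$, and then let $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unsup}]
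Let $P_t=D\,\EE[Va_ta_t^\trans V^\trans]$. For an entry $l$ of Task~$t$, the $\psi$ term in \eqref{eq:potential} is $\psi^{(b)}(\tilde q)$. The entries of $\tilde q$ are the inner products of $P_t/D$ with the $b^2$ blocks of $K_l$. By Lemma~\ref{lem:rad}, this term is at most $\|K_l\|_F^2\|P_t\|_F^2/(4D^2)$.

An eigenvalue $\sigma$ of $K_l$ satisfies $\sigma^2\le\phi(-\frac12\log(1-\sigma))$. Since $\phi$ is concave and increasing,
\[
\sum_{l:u_l=t}w_l\|K_l\|_F^2/D\le\nu_t\phi(R_t+\delta/\nu_t).
\]
Each entry of $P_t$ is the inner product of $a_ta_t^\trans$ with a $d\times d$ block of $P$. The matrices $a_ta_t^\trans$ have Gram matrix $((a_t^\trans a_{t'})^2)$, so $\sum_t\nu_t\phi(R_t)\|P_t\|_F^2\le\varrho\|P\|_F^2$. Finally $\tr P+\log\det(I-P)\le-\frac12\|P\|_F^2$. Altogether,
\[
\Psi(P)\le-\big(1-\varrho-O(\delta)\big)\frac{\|P\|_F^2}{4D}.
\]
As $\Psi(0)=0$, if $\varrho<1$ then every admissible $P$ has $Q(P)=O(\sqrt\delta)$. This proves the first item.

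Suppose that $\varrho>1$. Take $D=1$ and $R_t'=\max(R_t,R_\star)$. Keep a fraction $R_t/R_t'$ of the batches of Task~$t$, with $K_t=(1-e^{-2R_t'})I_b$. This meets the budget, and
\[
4\Psi(P)=\sum_t\nu_t\phi(R_t)(a_t^\trans Pa_t)^2-\|P\|_F^2+o(\|P\|_F^2).
\]
By the Perron--Frobenius theorem, the quadratic form is positive at some nonnegative combination of the $a_ta_t^\trans$. Hence $\max\Psi>0$, and a maximizer $P$ has $a_{t'}^\trans Pa_{t'}>0$ for some $t'$.

By \eqref{eq:fixed}, $P=P_J$, and $J$ dominates a positive multiple of $a_{t'}a_{t'}^\trans$. Thus $a_t^\trans Pa_t>0$ for every neighbor $t$ of $t'$, and by connectedness for every $t$. The error $\mathcal Q((a_t^\trans Pa_t)^{1/2})$ is then less than $\frac12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pilot}]
Given an admissible design and $P$, work in an eigenbasis of $P$ and replace each $K_l$ by its diagonal. By Hadamard's inequality, the cost does not increase. The potential at $P$ is unchanged. By the same inequality, the new potential at any $P'$ is at most the old potential at the diagonal of $P'$. Hence $P$ remains admissible.

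For the example, let the classes be $a=\pm\sqrt\lambda$, equally likely. Take a labelled type ($a=\sqrt\lambda$) with budget $1/(2\lambda^2)$ and an unlabelled type with budget $y/(2\lambda^2)$, both with $\alpha_u=1$. The error is $\mathcal Q(\sqrt x)$, where $x=\lambda Q(P)$. Let
\[
\Gamma(x)=\sup_{0<\sigma<1}\frac{\sigma F(\sigma x)}{-\log(1-\sigma)} .
\]
This function is continuous and nondecreasing, with $\Gamma\le1$ and $\Gamma(1)<F(1)$. Fix $y>0$ such that $\Gamma(1+y)<F(1)$.

When $D=1$, \eqref{eq:fixed} gives $x\le1+y\Gamma(x)$ in the limit $\delta\downarrow0$. Hence $x\le1+y\Gamma(1+y)$ for every $\lambda$.

Now let $\lambda\to\infty$, take $D=\lfloor\sqrt\lambda\rfloor$, and use two entries that exhaust the budgets:
\begin{itemize}
\item the labelled entry has weight $1$ and $K={\rm diag}(1-e^{-D/\lambda^2},0,\dots,0)$;
\item the unlabelled entry has $K={\rm diag}(1-1/D,D^{-1/2},\dots,D^{-1/2})$ and weight $(1+o(1))y\sqrt D/\lambda^2$.
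\end{itemize}
A maximizer satisfies $P=P_J$, so it is diagonal. The labelled entry alone ensures that $\lambda P_{11}/D\ge1-o(1)$. The unlabelled entry then gives $\lambda P_{jj}\ge yF(1)-o(1)$ for $j\ge2$. Therefore $x\ge1+yF(1)-o(1)$, which exceeds $1+y\Gamma(1+y)$ for large $\lambda$.
\end{proof}

\end{document}
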